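# The Price of Rectification: Critical Learning Rates for Age-Weighted Updates in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) server can cover for unavailable clients by reusing their latest updates. FedAR multiplies each reused update by a weight that grows with its age until it reaches a cap. In this paper, we ask how this amplification limits the learning rate. The answer is governed by the area $D$ between the weight curve and its cap $\psi_{\max}$. For $L$-smooth, strongly convex losses and sufficiently many clients, every learning rate below $1/(L(D+\psi_{\max}/2))$ is stable, however rare and unequal the clients' participation is. Every rate above $1/(LD)$ diverges on a quadratic problem, for any number of clients. For FedAR's weights $\min\{(\tau+1)^\rho,2\}$, the area grows like $2\rho\,2^{1/\rho}$ as $\rho\downarrow0$, so very mild amplification is the most restrictive. At the default $\rho=0.1$, the critical rate lies between $1/(188L)$ and $1/(184L)$. In contrast, it is exactly $2/L$ for every $\rho\le0$, and it is zero for $\rho>0$ if the cap is removed.

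## 1 Introduction

In FL, a server trains a model with clients that keep their data private [2]. Many clients miss most rounds, and ignoring them skews the model toward those that respond often. A common remedy is to store each client's latest update and use it until a new one arrives [3,4].

The server must then decide how to weigh an old update. MIFA [3] ignores its age, and asynchronous methods usually discount it [9]. FedAR, proposed by Jiang et al. [1], amplifies it: an update that is $\tau$ rounds old receives weight $\min\{(\tau+1)^\rho,2\}$. Since all weights lie in $[1,2]$, one might expect them to change the usable learning rate by at most a factor of two. The analysis in [1], which uses small or decaying rates, also concludes that they have little effect on convergence.

Our goal is to find the largest constant learning rate that the server can use without knowing how often its clients respond. We show that the weights can reduce it by an arbitrarily large factor. Our contributions are as follows:

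- We prove a convergence guarantee for any bounded age weights, with stochastic gradients and unequal availability probabilities.
- For nondecreasing weights that reach a cap, we prove an *area law*. For FedAR, it places the critical rate between $1/(L(D+1))$ and $1/(LD)$. The guarantee covers all smooth, strongly convex losses, and the divergence already occurs in one dimension.
- We show that polynomial and exponential discounting leave the critical rate at $2/L$, whereas uncapped polynomial amplification has no safe rate.

## 2 Related Work

MIFA [3], FedVARP [4], FedStale [5] and FOCUS [6] reuse old updates, but none weighs them by age. The learning rates allowed in [3,5] shrink as clients become less available. With constant weights and one local step, reuse is the stochastic average gradient method (SAG). Under uniform sampling, SAG tolerates the rate $1/(16L)$ regardless of the mean staleness [7]. A recent short analysis treats it as a method with bounded delay [8]. We are not aware of an earlier result that determines how increasing age weights affect the stable rate. Table 1 compares the settings.

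| | Weights | Availability | Learning rate |
|---|---|---|---|
| SAG [7] | constant | uniform sampling | $1/(16L)$ suffices |
| MIFA [3] | constant | arbitrary | decaying, and shrinks with the staleness bound |
| FedAR [1] | increasing | bounded staleness | decaying or set by the horizon |
| This paper | increasing, capped | independent, unequal | about $1/(LD)$, necessary and sufficient for many clients |

*Table 1. Learning rates for reused updates.*

Several earlier ideas enter our analysis. Mitliagkas et al. [10] observed that geometric staleness acts as momentum. Giladi et al. [11] used characteristic roots to show that a fixed delay $\tau$ forces a rate of order $1/\tau$. Wang and Ji [12] identified the reweighted objective that FedAvg minimizes under unequal participation. Our energy function is inspired by work on equations with memory [13], multipliers for monotone nonlinearities [14], and the use of conjugate functions for finite sums [15].

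## 3 Problem Setup

There are $N$ clients with losses $f_1,\dots,f_N$ on $\mathbb R^d$. Client $i$ is available in each round with an unknown probability $p_i\in[p_{\min},1]$, where $p_{\min}>0$. We write $q_i=1-p_i$.

### 3.1 Basic Algorithm

In round $t\ge0$, each available client sends a stochastic gradient $\gamma_{i,t}$ of $f_i$ at $w_t$. The server stores the latest gradient $G_i[t]$ of each client, initially zero, and its age $\tau(i,t)$. Given weights $\psi_k\ge0$ with $\psi_0>0$, it computes

$$w_{t+1}=w_t-\eta v_t,\qquad v_t=\frac1N\sum_{i=1}^N\psi_{\tau(i,t)}\,G_i[t].\tag{1}$$

With $\psi_k=\min\{(k+1)^\rho,2\}$, this is the update of FedAR with one local step, once every client has responded and while none exceeds FedAR's growing staleness cutoff. Remark 3 treats fixed cutoffs and several local steps.

### 3.2 Motivation

Let all clients have the loss $Lw^2/2$ and probability $p=1-q$, and let $\psi_k=\psi_1$ for $k\ge1$. By Lemma 1 in the Appendix, the means $\bar w_t=\mathbb Ew_t$ satisfy, for $t\geq1$,

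$$\bar w_{t+1}=(1+q-\eta Lp\psi_0)\,\bar w_t-q\bigl(1+\eta Lp(\psi_1-\psi_0)\bigr)\bar w_{t-1}.$$

Take $p=0.1$ and $\eta L=1.5$. In each of the following cases the characteristic roots are complex conjugates.

- If all weights are 1, their squared modulus is $0.9$, and the mean converges.
- If all weights are 2, it is still $0.9$.
- If $\psi_0=1$ and $\psi_1=2$, as in FedAR with $\rho=1$, it is $1.035$, and the mean diverges.

The instability therefore comes from the increase of the weights with age. We next measure this increase.

## 4 The Area of a Weight Function

Let $\delta_0=\psi_0$, let $\delta_k=\psi_k-\psi_{k-1}$ for $k\geq 1$, and let $\psi_{\max}=\sup_k\psi_k$. For nondecreasing weights that reach their cap $\psi_{\max}$, define the **area**

$$D=\sum_{k\ge0}(\psi_{\max}-\psi_k)=\sum_{k\ge1}k\,\delta_k .$$

The second expression explains its role. On average, a constant weight produces an exponential moving average of a client's gradients. An increment $\delta_k$ adds a copy of that average delayed by $k$ rounds, and $D$ totals these delays.

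For general bounded weights, define

$$\omega_i=\sum_{k\ge0}p_iq_i^k\psi_k,\qquad D_i=\sum_{k\ge1}k|\delta_k|\,q_i^{k/2},\qquad \bar\omega=\frac1N\sum_i\omega_i,$$

$$\Lambda^2=\frac1N\sum_i\frac{D_i^2}{\omega_i},\qquad \Gamma=\frac{\bar\omega}{2}+\sqrt{\bar\omega}\,\Lambda .$$

Here $\omega_i$ is the mean weight of client $i$, and $\omega_{\min}=\min_i\omega_i$. The iteration targets the minimizer $w_\psi$ of $F=\frac1N\sum_i\omega_if_i$. For FedAR, $\omega_i$ depends on $p_i$, so $w_\psi$ generally differs from the minimizer of the unweighted average. We put $\zeta^2=\frac1N\sum_i\|\nabla f_i(w_\psi)\|^2$.

## 5 Theoretical Analysis

**Assumption 1: Losses.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2: Sampling.** Given the earlier rounds, all availability indicators and stochastic gradients of round $t$ are independent. Client $i$ is available with probability $p_i$, and $\gamma_{i,t}$ has mean $\nabla f_i(w_t)$ and variance at most $\sigma^2$.

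Fix $L$ and the weights. We call $\eta$ **safe** if, for every $\mu$ and $p_{\min}$, there is an $N_0$ such that $\sup_t\mathbb E\|w_t\|^2<\infty$ on every instance with $N\ge N_0$. The **critical rate** $\eta^*$ is the supremum of the safe rates, or zero if there are none.

### 5.1 General Weights

**Theorem 1.** *Let the weights be bounded, and suppose that $\eta L\Gamma\le1-\theta$ with $\theta\in(0,1)$. Set*

$$\lambda=\frac{\theta}{48}\min\{p_{\min},\eta\mu\bar\omega\},\qquad R=\frac4{\theta^2}\max\Bigl\{1,\frac{\eta L\bar\omega}{p_{\min}}\Bigr\}.$$

*If $N\ge56R\eta L\psi_{\max}^2/(\lambda\omega_{\min})$, then for every $T\geq0$,*

$$\mathbb EF(w_T)-F(w_\psi)\le\frac{R}{(1+\lambda)^T}\left(\frac{\|w_0-w_\psi\|^2}{\eta}+\frac{2\eta\psi_{\max}^2\zeta^2}{p_{\min}}\right)+\frac{14R\eta\psi_{\max}^2(2\zeta^2+\sigma^2)}{\lambda N}.$$

**Remark 1.** The error decreases linearly to a floor of order $1/N$. For weights in $[1,2]$, the required number of clients is

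$$O\bigl(\theta^{-3}(1+\eta L/p_{\min})(\kappa+\eta L/p_{\min})\bigr).$$

We have not optimized this requirement or the floor.

### 5.2 Amplified Weights

**Theorem 2 (area law).** *Let the weights be nondecreasing and eventually equal to $\psi_{\max}$.*

*(a) For all availability probabilities, $\Gamma\le D+\psi_{\max}/2$. Every $\eta$ with $\eta L(D+\psi_{\max}/2)<1$ is safe.*

*(b) Let $\eta LD>1$. Take $f_i(w)=Lw^2/2$, $w_0\ne0$ and $p_i=p$. For all sufficiently small $p$ and every $N$,*

$$\limsup_{t\to\infty}|\mathbb Ew_t|^{1/t}\ge1+\tfrac12(\eta LD-1)p-O(p^{3/2})>1 .$$

*Moreover,*

$$\frac{1}{D+\psi_{\max}/2}\le\eta^*L\le\min\Bigl\{\frac1D,\frac2{\psi_0}\Bigr\}.\tag{2}$$

**Remark 2.** Since $D\ge\psi_{\max}-\psi_0$, the two sides of (2) differ by a factor of at most $5/2$. Their ratio tends to one as $D/\psi_{\max}\to\infty$.

For FedAR, the rate $\eta=1/(2L(D+1))$ gives

$$1/\lambda=O\bigl(\kappa(D+1)+1/p_{\min}\bigr).$$

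The term $\kappa D$ cannot be avoided by any safe rate. Indeed, with full availability and $f_i(w)=\mu w^2/2$, each round multiplies the iterate by $1-\eta\mu\ge1-1/(\kappa D)$.

**Remark 3.** A fixed cutoff $g$ sets $\psi_k=0$ for $k\ge g$. It increases each $D_i$ by at most $g\psi_{\max}(1-p_{\min})^{g/2}$ and decreases each $\omega_i$ by at most $\psi_{\max}(1-p_{\min})^g$. Thus, for a given $p_{\min}$, the rates in (a) still satisfy the condition of Theorem 1 when $g$ is large. The divergence in (b) also persists for large $g$, as shown in its proof.

For quadratic losses with Hessians $H_i$, exact gradients and $\eta L\le1$, taking $K$ local steps replaces $H_i$ by $(I-(I-\eta H_i)^K)/\eta$. Parts (a) and (b) then apply to these modified losses, with $1-(1-\eta L)^K$ in place of $\eta L$.

### 5.3 Discounted and Uncapped Weights

**Theorem 3.**

*(a) Suppose that $\psi_k=\int_{[0,1]}\beta^k\,\pi(d\beta)$ for a finite positive measure $\pi$. Then Theorem 1 holds with $\Gamma$ replaced by $\bar\omega/2$, and $\eta^*L=2/\psi_0$.*

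*(b) If $\psi_k=(k+1)^\rho$ with $\rho>0$, then no learning rate is safe.*

**Remark 4.** Part (a) covers constant and exponential weights. It also covers $(k+1)^{-r}$ for $r>0$, which is proportional to $\int_0^\infty e^{-(k+1)s}s^{r-1}ds$. Part (b) confirms that FedAR needs its cap.

All proofs are in the Appendix.

## 6 Evaluation for FedAR

For $0<\rho\le1$, FedAR has $D=\sum_{j\ge1}(2-j^\rho)_+$. Comparing the sum with an integral gives

$$\frac{2\rho}{1+\rho}2^{1/\rho}-2\le D\le\frac{2\rho}{1+\rho}2^{1/\rho}.$$

Hence $\eta^*L\sim2^{-1/\rho}/(2\rho)$ as $\rho\downarrow0$, although $\eta^*L=2$ at $\rho=0$. Table 2 lists values computed from the theorems.

| $\rho$ | Area $D$ | $\eta^*L$ |
|---|---|---|
| $\le0$ | – | $2$ |
| $0.05$ | about $99{,}860$ | about $1.0\times10^{-5}$ |
| $0.1$ (default in [1]) | between $184$ and $187$ | between $1/188$ and $1/184$ |
| $0.5$ | $5-\sqrt2-\sqrt3$ | between $0.35$ and $0.54$ |
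| $1$ | $1$ | between $0.5$ and $1$ |
| $>0$, no cap | – | $0$ |

*Table 2. Critical learning rates.*

The small values are caused by rarely available clients. The experiments in [1] use $\rho=0.1$ and $p_{\min}\ge0.1$. In that range, $k\delta_k\le0.1k^{0.1}$ and Jensen's inequality give $D_i\le2.6$ and $1\le\omega_i\le1.26$, so $\Gamma<3.6$. Experiments at this level of availability would therefore not be expected to reveal the ceiling $1/(LD)$.

## 7 Conclusion

We have shown that the area between an increasing weight curve and its cap determines the critical learning rate. A server that amplifies stale updates should therefore reach its cap quickly. Our guarantees concern large populations, normalization by $N$, and one local step unless the losses are quadratic. It remains open whether the upper bound in (2) is always exact, and whether the law extends to several local steps on general convex losses.

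## References

1. C. Jiang, H. Zhou, X. Zhang, S. Chakraborty. FedAR: Addressing client unavailability in federated learning with local update approximation and rectification. arXiv:2407.19103, 2024.
2. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
3. X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
4. D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.
5. A. Rodio, G. Neglia. FedStale: Leveraging stale client updates in federated learning. arXiv:2405.04171, 2024.
6. B. Ying, Z. Li, H. Yang. Exact and linear convergence for federated learning under arbitrary client participation is attainable. NeurIPS, 2025.
7. M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. Math. Program., 2017.
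8. F. Zhu, R. W. Heath Jr., A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
9. C. Xie, S. Koyejo, I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.
10. I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774, 2016.
11. N. Giladi, M. Shpigel Nacson, E. Hoffer, D. Soudry. At stability's edge. arXiv:1909.12340, 2019.
12. S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. ICLR, 2024.
13. J. J. Levin, J. A. Nohel. On a nonlinear delay equation. J. Math. Anal. Appl., 1964.
14. G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.
15. G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.

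## Appendix

We use the convention $0^0=1$. For a horizon $T$, we write $\|z\|_\lambda^2=\sum_{t=0}^T(1+\lambda)^t\|z_t\|^2$. All iterates have finite second moments, by induction on $t$.

### A. Separating the Fluctuations

**Lemma 1.** *For every $s\ge0$,*

$$v_s=\frac1N\sum_i\sum_{k=0}^sp_iq_i^k\psi_k\nabla f_i(w_{s-k})+\nu_s,\qquad\mathbb E\nu_s=0.$$

*If the weights are bounded and $0<\lambda\le p_{\min}/48$, then*

$$\sum_{s<T}(1+\lambda)^{s+1}\mathbb E\|\nu_s\|^2\le\frac{7\psi_{\max}^2}{N^2}\sum_i\Sigma_i,\qquad \Sigma_i=\sum_{j<T}(1+\lambda)^j\,\mathbb E\|\gamma_{i,j}\|^2 .$$

*Proof.* Fix $s$. For $0\le j\le s$, put

$$Y_{i,j}=q_i^{s-j}\psi_{\tau(i,j)+s-j}\,G_i[j],$$

and let $Y_{i,-1}=0$. Let $\mathbb E_{j-1}$ denote expectation given the rounds before $j$. Distinguishing whether client $i$ is available in round $j$ gives

$$\mathbb E_{j-1}Y_{i,j}=Y_{i,j-1}+p_iq_i^{s-j}\psi_{s-j}\nabla f_i(w_j).$$

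Summing over $j$ proves the decomposition, with $\nu_s=\frac1N\sum_{i,j}(Y_{i,j}-\mathbb E_{j-1}Y_{i,j})$.

These summands have mean zero and are orthogonal by Assumption 2. The conditional variance of $Y_{i,j}$ is at most its mean squared distance from the value it takes when the client is unavailable. Therefore

$$\mathbb E\|\nu_s\|^2\le\frac{2\psi_{\max}^2}{N^2}\sum_i\sum_{j\le s}p_iq_i^{2(s-j)}\bigl(\mathbb E\|\gamma_{i,j}\|^2+\mathbb E\|G_i[j-1]\|^2\bigr).$$

The recursion $\mathbb E\|G_i[j]\|^2=q_i\mathbb E\|G_i[j-1]\|^2+p_i\mathbb E\|\gamma_{i,j}\|^2$ gives

$$\sum_{j<T}(1+\lambda)^j\mathbb E\|G_i[j-1]\|^2\le\frac{(1+\lambda)p_i}{1-q_i(1+\lambda)}\Sigma_i\le2\Sigma_i .$$

Finally, $q_i^2(1+\lambda)\le q_i$, so $\sum_kp_i\bigl(q_i^2(1+\lambda)\bigr)^k\le1$. The claim follows from $6(1+\lambda)\le7$. ∎

### B. An Energy Inequality

Let $h$ be $L$-smooth and $\mu$-strongly convex, with $h(0)=0$ and $\nabla h(0)=0$. Its conjugate $h^*$ is nonnegative and $1/L$-strongly convex. Let $p=1-q\in(0,1]$, and let $(w_t)$ be any sequence that vanishes for $t<0$. Define

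$$a_t=\nabla h(w_t),\qquad m_t=qm_{t-1}+pa_t,\qquad e_t=a_t-m_{t-1},\qquad \epsilon_t=pe_t=m_t-m_{t-1},$$

with $m_t=0$ for $t<0$. Define also the Fenchel gap

$$B_t=h(w_t)+h^*(m_{t-1})-\langle m_{t-1},w_t\rangle .$$

**Lemma 2.** *We have $B_t\ge\|e_t\|^2/(2L)$ and*

$$q(B_t-B_{t-1})\le\langle e_t,w_t-w_{t-1}\rangle-p\Bigl(B_t+\frac{\|e_t\|^2}{2L}\Bigr).$$

*Proof.* Put $b(w,m)=h(w)+h^*(m)-\langle m,w\rangle$. As a function of $m$, it is $1/L$-strongly convex, with minimum zero at $\nabla h(w)$. This gives the first claim, and also

$$b(w_{t-1},m_{t-1})\le qB_{t-1}-\frac{pq}{2L}\|e_{t-1}\|^2 .$$

The standard inequality

$$h(x)-h(y)\le\langle\nabla h(x),x-y\rangle-\frac1{2L}\|\nabla h(x)-\nabla h(y)\|^2$$

gives

$$B_t-b(w_{t-1},m_{t-1})\le\langle e_t,w_t-w_{t-1}\rangle-\frac1{2L}\|a_t-a_{t-1}\|^2 .$$

Since $e_t=qe_{t-1}+(a_t-a_{t-1})$, convexity of the squared norm yields

$$p\|e_t\|^2\le pq\|e_{t-1}\|^2+\|a_t-a_{t-1}\|^2.$$

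Together, these bounds give

$$B_t\le qB_{t-1}+\langle e_t,w_t-w_{t-1}\rangle-\frac p{2L}\|e_t\|^2,$$

which is the second claim. ∎

Now consider a family of pairs $(h_\alpha,p_\alpha)$ with $p_\alpha\ge p_{\min}$ and finitely many distinct functions $h_\alpha$, all driven by the same sequence $(w_t)$. Let $\mathsf A$ denote integration over $\alpha$ against a positive measure of total mass $\bar\omega$. We suppress $\alpha$ on $m,e,\epsilon,B$, and put $H=\mathsf A[h_\alpha]$ and $u_t=\mathsf A[m_t]$.

**Lemma 3.** *Let $\Lambda\ge0$ satisfy $\eta L(\bar\omega/2+\sqrt{\bar\omega}\Lambda)\le1-\theta$, and take $\lambda,R$ as in Theorem 1. Suppose that for $t\ge0$,*

$$w_t-w_{t-1}=-\eta(u_{t-1}-r_t+n_t),\qquad\text{and}\qquad\|r\|_\lambda^2\le\Lambda^2\,\mathsf A\bigl[\|\epsilon\|_\lambda^2\bigr].$$

*Then*

$$(1+\lambda)^TH(w_T)+\lambda\sum_{t=0}^T(1+\lambda)^tH(w_t)\le\eta R\,\|n\|_\lambda^2 .$$

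*Proof.* Put $P=\frac\theta6\min\{p_{\min},\eta L\bar\omega\}$. The hypotheses imply

$$\lambda\le P/8,\qquad\eta L\bar\omega\le2,\qquad P\eta L\Lambda^2\le\tfrac\theta6(\eta L)^2\bar\omega\Lambda^2\le\tfrac\theta6 .$$

Define $\bar\epsilon_t=\mathsf A[\epsilon_t]=u_t-u_{t-1}$ and

$$V_t=\frac\eta2\|u_t\|^2+\mathsf A[(p_\alpha-P)q_\alpha B_t]+PH(w_t),\qquad X_t=\mathsf A\Bigl[p_\alpha^2\Bigl(B_t+\frac{\|e_t\|^2}{2L}\Bigr)\Bigr].$$

Then $V_{-1}=0$ and $V_t\ge PH(w_t)$. By Lemma 2 and Cauchy–Schwarz,

$$\mathsf A[\|\epsilon_t\|^2]\le LX_t,\qquad\|\bar\epsilon_t\|^2\le\bar\omega LX_t.\tag{3}$$

*Step 1: the change in energy.* Convexity gives

$$H(w_t)-H(w_{t-1})\le\langle u_{t-1}+\mathsf A[e_t],\,w_t-w_{t-1}\rangle.$$

Combining this with Lemma 2, we obtain

$$V_t-V_{t-1}\le\eta\langle u_{t-1},\bar\epsilon_t\rangle+\frac\eta2\|\bar\epsilon_t\|^2+\langle\bar\epsilon_t+Pu_{t-1},w_t-w_{t-1}\rangle-\Bigl(1-\frac P{p_{\min}}\Bigr)X_t .$$

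Substitute the recursion for $w_t-w_{t-1}$. The terms $\langle u_{t-1},\bar\epsilon_t\rangle$ cancel. Using

$$\langle u_{t-1},r_t-n_t\rangle\le\tfrac12\|u_{t-1}\|^2+\|r_t\|^2+\|n_t\|^2,$$

we get

$$\begin{aligned}V_t-V_{t-1}\le{}&\frac\eta2\|\bar\epsilon_t\|^2+\eta\langle\bar\epsilon_t,r_t-n_t\rangle+P\eta\bigl(\|r_t\|^2+\|n_t\|^2\bigr)\\&-\frac{P\eta}2\|u_{t-1}\|^2-\Bigl(1-\frac P{p_{\min}}\Bigr)X_t.\end{aligned}\tag{4}$$

*Step 2: bounding the energy.* Since $h_\alpha^*\ge0$ and $H(w)\ge\bar\omega\mu\|w\|^2/2$,

$$H(w_t)\le\mathsf A[B_t]+\langle u_{t-1},w_t\rangle\le\mathsf A[B_t]+\frac{\|u_{t-1}\|^2}{\bar\omega\mu}+\frac{H(w_t)}2 .$$

We also have $\mathsf A[(p_\alpha+P)B_t]\le2X_t/p_{\min}$ and, by (3),

$$\frac\eta2\|u_t\|^2\le\eta\|u_{t-1}\|^2+2X_t.$$

Hence

$$V_t\le\Bigl(\eta+\frac{2P}{\bar\omega\mu}\Bigr)\|u_{t-1}\|^2+\frac{4X_t}{p_{\min}}.$$

The bounds $\lambda\le P/8$ and $\lambda\le\eta\mu\bar\omega/48$ now give

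$$2\lambda V_t\le\frac{P\eta}2\|u_{t-1}\|^2+\frac P{p_{\min}}X_t.\tag{5}$$

*Step 3: summation.* Add (4) and (5), multiply by $(1+\lambda)^t$, and sum over $0\le t\le T$. The left side becomes

$$(1+\lambda)^{T+1}V_T+\lambda\sum_{t=0}^T(1+\lambda)^tV_t.$$

Put $\mathcal X=\sum_{t=0}^T(1+\lambda)^tX_t$. By (3), $\|\bar\epsilon\|_\lambda^2\le\bar\omega L\mathcal X$ and $\|r\|_\lambda^2\le\Lambda^2L\mathcal X$. Therefore

$$\frac\eta2\|\bar\epsilon\|_\lambda^2+\eta\|\bar\epsilon\|_\lambda\|r\|_\lambda\le(1-\theta)\mathcal X,\qquad P\eta\|r\|_\lambda^2\le\frac\theta6\mathcal X,$$

$$\eta\|\bar\epsilon\|_\lambda\|n\|_\lambda\le\frac\theta2\mathcal X+\frac{\eta^2L\bar\omega}{2\theta}\|n\|_\lambda^2 .$$

These multiples of $\mathcal X$ total $(1-\theta/3)\mathcal X$. They are absorbed by the negative term $-(1-2P/p_{\min})\mathcal X$, because $2P/p_{\min}\le\theta/3$. The right side is thus at most

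$$P\eta\Bigl(1+\frac{\eta L\bar\omega}{2\theta P}\Bigr)\|n\|_\lambda^2\le P\eta R\|n\|_\lambda^2 .$$

Divide by $P$ and use $V_t\ge PH(w_t)$. ∎

### C. Proof of Theorem 1

Translate so that $w_\psi=0$, and set $w_t=0$ for $t<0$. Apply Appendix B with

$$h_i(w)=f_i(w)-f_i(0)-\langle\nabla f_i(0),w\rangle,$$

giving index $i$ the mass $\omega_i/N$. Since $\sum_i\omega_i\nabla f_i(0)=0$, we have $H=F-F(0)$.

Writing $\psi_k=\sum_{l\le k}\delta_l$ gives $\omega_i=\sum_k\delta_kq_i^k$ and

$$\sum_kp_iq_i^k\psi_k\,a_{i,t-1-k}=\sum_k\delta_kq_i^k\,m_{i,t-1-k}=\omega_im_{i,t-1}-\sum_{k\ge1}\delta_kq_i^k\sum_{j=1}^k\epsilon_{i,t-j}.$$

By Lemma 1, iteration (1) therefore has the form required in Lemma 3, with

$$r_t=\frac1N\sum_i\sum_{k\ge1}\delta_kq_i^k\sum_{j=1}^k\epsilon_{i,t-j},$$

$$n_0=-\frac{w_0}{\eta},\qquad n_t=\nu_{t-1}-\frac1N\sum_i\sum_{k\ge t}p_iq_i^k\psi_k\nabla f_i(0)\quad(t\ge1).$$

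A delay of $j$ rounds multiplies $\|\cdot\|_\lambda$ by at most $(1+\lambda)^{j/2}$. Since $q_i(1+\lambda)\le1$, we have $q_i^k(1+\lambda)^{j/2}\le q_i^{k/2}$ for $j\le k$. Thus

$$\|r\|_\lambda\le\frac1N\sum_iD_i\|\epsilon_i\|_\lambda\le\Lambda\,\mathsf A\bigl[\|\epsilon\|_\lambda^2\bigr]^{1/2},$$

and Lemma 3 applies along every sample path.

The deterministic part of $n_t$ has norm at most $\psi_{\max}\zeta(1-p_{\min})^t$ for $t\geq1$. The inequality $\|\nabla h_i\|^2\le2Lh_i$ gives

$$\frac1N\sum_i\mathbb E\|\gamma_{i,j}\|^2\le\frac{4L}{\omega_{\min}}\mathbb EH(w_j)+2\zeta^2+\sigma^2 .$$

Lemma 1 then yields

$$\mathbb E\|n\|_\lambda^2\le\frac{\|w_0\|^2}{\eta^2}+\frac{2\psi_{\max}^2\zeta^2}{p_{\min}}+\frac{14\psi_{\max}^2}{N}\sum_{j<T}(1+\lambda)^j\Bigl(\frac{4L}{\omega_{\min}}\mathbb EH(w_j)+2\zeta^2+\sigma^2\Bigr).$$

Take expectations in Lemma 3 and insert this bound. By the condition on $N$, the terms $\mathbb EH(w_j)$ are absorbed by the sum on the left. Use $\sum_{j<T}(1+\lambda)^j\le(1+\lambda)^T/\lambda$ and divide by $(1+\lambda)^T$. ∎

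### D. Proof of Theorem 2

**(a)** The numbers $\delta_k/\psi_{\max}$ form a probability distribution on $k\ge0$. Under it, the increasing function $k$ and the nonincreasing function $q_i^k$ have nonpositive covariance. Hence

$$\sum_kk\delta_kq_i^k\le D\omega_i/\psi_{\max}.$$

By Cauchy–Schwarz,

$$D_i^2\le D\sum_kk\delta_kq_i^k\le D^2\omega_i/\psi_{\max}.$$

So $\Lambda^2\le D^2/\psi_{\max}$. Since $\bar\omega\le\psi_{\max}$, we get $\Gamma\le D+\psi_{\max}/2$. All $\omega_i$ lie in $[\psi_0,\psi_{\max}]$, so Theorem 1 supplies an $N_0$ that is uniform over the instances. This proves safety.

**(b)** Put $c=\eta L$ and $q=1-p$. The gradients are linear, so Lemma 1 gives, for every $N$,

$$\mathbb Ew_{t+1}=\mathbb Ew_t-cp\sum_{k=0}^tq^k\psi_k\,\mathbb Ew_{t-k}.$$

The power series $W(x)=\sum_t\mathbb Ew_t\,x^t$ therefore satisfies

$$W(x)\chi(x)=w_0,\qquad\chi(x)=1-x+cpx\sum_{k\geq0}\psi_k(qx)^k.\tag{6}$$

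If $\chi(x_0)=0$ with $|x_0|<1$, then $W$ has radius of convergence at most $|x_0|$. In that case $\limsup_t|\mathbb Ew_t|^{1/t}\ge1/|x_0|$.

Let $\Delta(x)=\sum_k\delta_kx^k$. This is a polynomial with $\Delta(1)=\psi_{\max}$ and $\Delta'(1)=D$. We have

$$(1-qx)\chi(x)=(1-x)(1-qx)+cpx\,\Delta(qx).$$

Substitute $p=\varepsilon^2$ and $x=1-\varepsilon y$, and divide by $\varepsilon^2$. The result is a polynomial in $(y,\varepsilon)$ of the form

$$y^2+c\psi_{\max}+\varepsilon y\bigl(1-c\psi_{\max}-cD\bigr)+O(\varepsilon^2).$$

At $\varepsilon=0$, it has the simple root $y=\mathrm i\sqrt{c\psi_{\max}}$. By the implicit function theorem, it has a root

$$y=\mathrm i\sqrt{c\psi_{\max}}+\frac\varepsilon2\bigl(c\psi_{\max}+cD-1\bigr)+O(\varepsilon^2).$$

The corresponding point $x_0$ satisfies

$$|x_0|^2=1-2\varepsilon\operatorname{Re}y+\varepsilon^2|y|^2=1-(cD-1)p+O(p^{3/2}).$$

For small $p$, it lies inside the unit disc, where $1-qx\ne0$. It is therefore a zero of $\chi$, which proves (b).

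With a cutoff $g$ and fixed $p$, the truncated functions $\chi$ converge uniformly on the unit disc as $g\to\infty$. By Hurwitz's theorem, they also have a zero inside the disc for large $g$, as claimed in Remark 3.

Finally, full availability gives $\mathbb Ew_{t+1}=(1-c\psi_0)\mathbb Ew_t$, which diverges if $c\psi_0>2$. This completes the proof of (2). ∎

### E. Proof of Theorem 3

**(a)** Put $p_{i,\beta}=1-q_i\beta\ge p_i$. Then

$$p_iq_i^k\psi_k=\int\frac{p_i}{p_{i,\beta}}\;p_{i,\beta}(1-p_{i,\beta})^k\,\pi(d\beta).$$

In Appendix C, use the indices $\alpha=(i,\beta)$, with function $h_i$, rate $p_{i,\beta}$, and measure $p_i\,\pi(d\beta)/(Np_{i,\beta})$. The total mass belonging to client $i$ is still $\omega_i/N$, so $H$ is unchanged. The recursion of Lemma 3 now holds with $r_t=0$ and the same $n_t$. We may therefore take $\Lambda=0$, and the rest of Appendix C applies unchanged.

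Since $p_{\min}\psi_0\le\omega_i\le\psi_0$, every $\eta<2/(L\psi_0)$ is safe. Full availability shows that no rate above $2/(L\psi_0)$ is safe.

**(b)** Fix $c=\eta L>0$ and use the quadratic instance of Appendix D. Identity (6) remains valid. Put

$$c_\rho=\int_0^\infty s^\rho e^{-s}ds,\qquad\varepsilon=(c\,c_\rho\,p)^{1/(2+\rho)}.$$

As $p\to0$, we have $p/\varepsilon\to0$. Convergence of Riemann sums gives, locally uniformly on $\operatorname{Re}y>0$,

$$\varepsilon^{1+\rho}\sum_{k\geq0}(k+1)^\rho\bigl(q(1-\varepsilon y)\bigr)^k\longrightarrow\int_0^\infty s^\rho e^{-sy}ds=c_\rho\,y^{-1-\rho}.$$

Hence $\chi(1-\varepsilon y)/\varepsilon\to y+y^{-1-\rho}$. This limit vanishes at $y=e^{\mathrm i\pi/(2+\rho)}$, which has positive real part. By Hurwitz's theorem, $\chi$ has a zero inside the unit disc for all small $p$. The mean iterate is then unbounded for every $N$, so $\eta$ is not safe. ∎
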